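\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\trans}{\mathsf{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathcal K}
\newcommand{\softO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}

\title[Subquadratic Deterministic Normal Elements]
  {Subquadratic Deterministic Normal Elements and Powers of Lagrange Resolvents}
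\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Suppose we are given a finite field $\Fq$ and an arbitrary monic
  irreducible polynomial $\Gamma\in\Fq[x]$ of degree $n$. We show that
  a normal element of $\E=\Fq[x]/(\Gamma)$ over $\Fq$ can be computed
  deterministically with
  $O_\epsilon((n^{3/2}\log q)^{1+\epsilon})+\softO(n\log^2q)$ bit
  operations, for every fixed $\epsilon>0$. The bound is unconditional
  and holds for all $n$, $q$ and $\Gamma$. It lowers the exponent of
  $n$ in a theorem of Giesbrecht, Jamshidpey and Schost from $2$ to
  $3/2$. In fixed characteristic the algorithm is also subquadratic in
  the algebraic model, where it takes $\softO(n^{1.891}+n\log q)$
  operations in $\Fq$.

  The algorithm enlarges the set of roots of unity at which a Lagrange
  resolvent is nonzero by raising the resolvent to suitable powers. A
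  resolvent has $n^2$ coordinates over $\Fq$, and the main task is to
  compute these powers without writing them out. Along the way we
  remove matrix multiplication from automorphism evaluation and
  projection. As a result, testing normality and converting an element
  between the power basis and a normal basis can be done
  deterministically within the same bounds.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $q$ be a power of a prime $p$, let $\Gamma\in\Fq[x]$ be monic and
irreducible of degree $n$, and put $\E=\Fq[x]/(\Gamma)$. An element
$\beta\in\E$ is \emph{normal} if
\[
  \beta,\ \beta^q,\ \ldots,\ \beta^{q^{n-1}}
\]
are linearly independent over $\Fq$, in which case they form a
\emph{normal basis}. Every such extension has normal elements. We study
the problem of finding one deterministically, expressed in the power
basis defined by the given polynomial $\Gamma$.

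In a normal basis the Frobenius map merely rotates coordinates. This
explains the use of these bases in finite field arithmetic, for which
see Gao~\cite{Gao93}, and in algorithms such as Lenstra's for field
isomorphisms~\cite{Len91}.

Deterministic polynomial-time constructions go back to
\cite{Lun86,Len91,BacDri93}, and Augot \& Camion~\cite{AugCam94}
reached $O(n^3+n^2\log q)$ operations in $\Fq$. The closest predecessor
of this paper is the recent algorithm of Giesbrecht, Jamshidpey \&
Schost~\cite{GieJam26}, which takes
\begin{equation}
  \label{eq:old}
  O_\epsilon((n^2\log q)^{1+\epsilon})+\softO(n\log^2q)
\end{equation}
bit operations for any fixed $\epsilon>0$; the notation $\softO$ hides
polylogarithmic factors. It searches a one-parameter family by means of
a determinant of degree $O(n^2)$ in the parameter. Wu \&
Zhu~\cite[Proposition~S2.4]{WuZhu26} have since given another
deterministic construction over prime fields, and refer to
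\cite{GieJam26} for the bit model. We know of no earlier deterministic
algorithm that is unconditionally subquadratic in $n$ for every input
$\Gamma$.

With randomization, von zur Gathen \& Giesbrecht~\cite{GatGie90} need an
expected $\softO(n^2+n\log q)$ operations in $\Fq$, and Kaltofen \&
Shoup~\cite{KalSho98} obtain a subquadratic cost; see \cite{GieJam21}
for other Galois groups. The method of \cite{KalSho98} rests on two
operations. \emph{Automorphism evaluation} computes an $\Fq$-linear
combination of the conjugates of an element, and \emph{automorphism
projection} applies a linear form to each conjugate. Even with the fast
modular composition of Kedlaya \& Umans~\cite{KedUma11}, the algorithms
of \cite{KalSho98} for these operations require a matrix product with
dimensions $\sqrt n$, $\sqrt n$ and $n$. Recent bounds on matrix
multiplication~\cite{Uzn26,AmaBer26} give this product the exponent
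$25/16$.

The bound \eqref{eq:old} is nearly optimal if all $n$ conjugates must be
listed. A single normal element has only $n$ coordinates, however, and
the list is not needed to change basis. We show in
Theorem~\ref{thm:main} that a normal element can be found
deterministically with
\begin{equation}
  \label{eq:new}
  O_\epsilon((n^{3/2}\log q)^{1+\epsilon})+\softO(n\log^2q)
\end{equation}
bit operations. The input and the model are those of \cite{GieJam26}:
we use a Boolean RAM, and $\Fq$ is given by an irreducible polynomial
over $\Fp$. The same bound covers the normality test and the conversion
of an element to or from a normal basis. The algorithm also has a
purely algebraic version, a model in which \cite{GieJam26} did not reach
nearly quadratic cost. That version takes $\softO(n^{1.891}+n\log q)$
operations in $\Fq$, with a constant that may depend on $p$. We do not
know whether the exponent $3/2$ is optimal.

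Here is an outline of the method. Assume that $n>1$, let $\theta$ be the
class of $x$ in $\E$, and let $\sigma$ be the $q$th power map. The
Lagrange resolvent of $\alpha\in\E$ is
\[
  \rho_\alpha(z)=\sum_{i=0}^{n-1}\sigma^i(\alpha)z^i .
\]
The problem reduces to the case where $n$ is a power of a prime other
than $p$, and we then need a resolvent that is nonzero at every
primitive $n$th root of unity. Suppose $\rho_\alpha$ is nonzero on a set
$S$ of such roots. For $k$ coprime to $n$, the constant coefficient of
$\rho_\alpha^k\bmod(z^n-1)$ has a resolvent that is nonzero on
$\{\zeta^k:\zeta\in S\}$. By merging the two elements and repeating, we
reach all primitive roots in $O(\log n)$ rounds. Exponents $k$ of order
$\sqrt n\log n$ are enough for this.

Done directly, each round has quadratic cost. Two ideas reduce it to
$\softO(\sqrt n)$ field operations and automorphisms in $\E$. The first
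is to substitute $\theta$ for $z$. A polynomial over $\Fq$ of degree
less than $n$ is determined by its value at $\theta$, and the values we
need come from a product of $n$ conjugates of one small polynomial
matrix. This gives automorphism evaluation and projection, and also
squares and cubes of resolvents. The second idea applies to a product
$\rho_\alpha^a\rho_\alpha^{a'}$ with coprime exponents, the larger of
which is near $\sqrt n$. The Galois group permutes the $n^2$ terms of
this product, and a set of orbit representatives fits in a box of side
$\softO(\sqrt n)$, where fast polynomial multiplication applies.

Several ingredients come from earlier work. Taking powers of a resolvent
is classical in Kummer theory and is used algorithmically in
\cite{Len91}. The reduction to prime power degrees and the merging of
elements according to their annihilators are standard~\cite{Gao93}.
Unions of translates of a set of primitive roots, encoded by
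idempotents, also appear in the factorization algorithm of
\cite{WuZhu26}. Our matrix products use the baby-step giant-step method
of \cite{Str76,ChuChu88}, whose Frobenius-twisted form occurs in
algorithms for Drinfeld modules~\cite{DolNar21,MusSch23}. Fast
convolution over polygons is treated by Funakoshi \&
Pape-Lange~\cite{FunPap20}. One case of our subfield construction adapts
the product of conjugate resolvents that \cite{GieJam26} uses for small
ground fields.

Section~\ref{sec:prelim} introduces the notation and the cost measure.
Section~\ref{sec:support} describes the rounds and shows that a good
exponent always exists. Section~\ref{sec:sums} treats automorphism
evaluation and projection, and Section~\ref{sec:powers} computes the
powers of resolvents. Section~\ref{sec:main} deals with arbitrary
degrees and proves Theorem~\ref{thm:main}.

\section{Preliminaries}
\label{sec:prelim}

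Throughout, $n>1$ and $b=\lceil\sqrt n\rceil$. We regard $\E$ as a
subfield of an algebraic closure of $\Fq$, on which $\sigma$ also acts.
It acts on polynomials in $z$, and on matrices of them, through their
coefficients. We write $\theta_i=\sigma^i(\theta)$ for $i\in\ZZ$, and
$\Tr$ for the trace of $\E/\Fq$. For $d\mid n$, the subfield of degree
$d$ is $\E_d$. The \emph{annihilator} of $\alpha\in\E$ is the monic
generator of the ideal $\{g\in\Fq[z]:g(\sigma)\alpha=0\}$. An element is
normal in $\E_d/\Fq$ exactly when its annihilator is $z^d-1$.

Let $\sfR=\E[z]/(z^n-1)$, and index the coefficients $u_i$ of
$u\in\sfR$ modulo $n$. We say that $u$ has \emph{weight} $a\in\ZZ$ if
$\sigma(u_i)=u_{i+a}$ for all $i$, that is, if $\sigma(u)=z^{-a}u$.
Weights add under multiplication. We use the symbol $\rho_\alpha$ both
for the resolvent in $\E[z]$ and for its class in $\sfR$, which has
weight $1$. The definition gives
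\begin{equation}
  \label{eq:unitweight}
  u=\rho_{u_0}(z^a)\qquad
  \text{if $u$ has weight $a$ and $\gcd(a,n)=1$.}
\end{equation}
For $\alpha,\gamma\in\E$, put
\[
  C_{\gamma,\alpha}=\sum_{s=0}^{n-1}\Tr(\gamma\,\sigma^s(\alpha))z^s
  =\sum_{m=0}^{n-1}\sigma^m(\gamma\rho_\alpha)\in\Fq[z].
\]
Since $\rho_{\sigma(\alpha)}=\sigma(\rho_\alpha)=z^{-1}\rho_\alpha$ in
$\sfR$, for every $g\in\Fq[z]$ we have
\begin{equation}
  \label{eq:module}
  \rho_{g(\sigma)\alpha}=g(z^{-1})\rho_\alpha,\qquad
  C_{\gamma,\alpha}=\rho_\gamma(z^{-1})\rho_\alpha(z)
  \qquad\text{in }\sfR.
\end{equation}

Over any field, products and extended gcds of polynomials of degree $N$,
evaluation at $N$ points, and power series division to order $N$ all
take $\softO(N)$ field operations~\cite[Chapters~8--11]{GatGer13}. In
particular, an arithmetic operation in $\E$ takes $\softO(n)$ operations
in $\Fq$. The next lemma is a standard form of trace duality.

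\begin{lemma}[Prescribed traces]
  \label{lem:traces}
  Given $g_0,\ldots,g_{n-1}\in\Fq$, one can compute $\nu\in\E$ with
  $\Tr(\nu\theta^s)=g_s$ for $0\le s<n$ using $\softO(n)$ operations in
  $\Fq$.
\end{lemma}

\begin{proof}
  Let $G=\sum_{s<n}g_sz^{-s-1}$, let $H$ be the polynomial part of
  $\Gamma(z)G$, and put $\nu=H(\theta)/\Gamma'(\theta)$. As a series in
  $1/z$, we have $H/\Gamma=G+O(z^{-n-1})$. Since $\deg H<n$, partial
  fractions also give
  \[
    \frac H\Gamma=\sum_{m=0}^{n-1}\frac{\sigma^m(\nu)}{z-\theta_m}
    =\sum_{s\ge0}\Tr(\nu\theta^s)z^{-s-1}.\qedhere
  \]
\end{proof}

We treat the two cost models together. A \emph{block composition} takes
$\eta\in\E$ and at most $b$ polynomials $h_i\in\Fq[x]$ of degree less
than $n$, and returns all the $h_i(\eta)$. We call a deterministic
computation \emph{light} if, with $\theta^q$ given, it uses
\begin{itemize}
\item $\log^{O(1)}n$ block compositions,
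\item $\softO(n^{3/2})$ further operations in $\Fq$, including zero
  tests, and
\item $\softO(n^{3/2})$ bit operations on integers.
\end{itemize}
The constants here do not depend on $q$. Performing $\softO(\sqrt n)$
operations in $\E$ is light, and so is a succession of $\log^{O(1)}n$
light computations.

\begin{lemma}[Batches of conjugates]
  \label{lem:batch}
  The following computations are light, for exponents given modulo $n$.
  \begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
  \item Given $\softO(\sqrt n)$ elements $a_j\in\E$ and exponents $k_j$,
    compute all the $\sigma^{k_j}(a_j)$.
  \item Given $f\in\E[z]$ of degree less than $d=\softO(\sqrt n)$, an
    exponent $k$ and $1\le m\le n$, compute $\sum_{i<m}\sigma^{ki}(f)$
    and $\prod_{i<m}\sigma^{ki}(f)\bmod(z^d-1)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  If $a=h(\theta)$ with $h\in\Fq[x]$, then $\sigma^k(a)=h(\theta_k)$.
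  Thus $O(\log n)$ compositions give $\theta_{2^i}$ for all $2^i<n$. For
  each $i$ in turn, apply $\sigma^{2^i}$ to those elements whose
  exponent $k_j$ has its $i$th bit set. This takes $\log^{O(1)}n$ block
  compositions and proves (a).

  The sums $S_m$ in (b) satisfy $S_{2m}=S_m+\sigma^{km}(S_m)$ and
  $S_{m+1}=f+\sigma^k(S_m)$, so $O(\log n)$ uses of (a) suffice. The
  products satisfy the analogous relations.
\end{proof}

We refer to one use of part (a) as a \emph{batch}. For bit complexity we
rely on the following result of Kedlaya \&
Umans~\cite[Corollary~7.2]{KedUma11}.

\begin{fact}[Modular composition]
  \label{fact:KU}
  Let $\Fq$ be given as $\Fp[y]/(\Lambda)$. For every fixed
  $\epsilon>0$, a deterministic algorithm computes $h(\eta)$, for
  $\eta\in\E$ and $h\in\Fq[x]$ of degree less than $n$, with
  $O_\epsilon((n\log q)^{1+\epsilon})$ bit operations.
\end{fact}

For algebraic complexity, let $t=\lceil n^{3/4}\rceil$, and call $\mu$
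\emph{admissible} if a $t\times t$ matrix and a $t\times n$ matrix over
$\Fq$ can be multiplied with $O(n^\mu)$ operations. Necessarily
$\mu\ge7/4$. The bounds of \cite{LeGUrr18} already give an admissible
$\mu<2$. By \cite[Theorem~1.2]{AmaBer26}, the rectangular exponent
satisfies $\omega(1,k,1)\le1+k+1/(4k)$ for $k\ge1/2$ over every field.
Taking $k=4/3$ over $\Fp$ shows that every $\mu>121/64=1.890625$ is
admissible, with a constant that may depend on $p$. Our bit complexity
bounds use neither of these results.

\begin{proposition}[Cost of a light computation]
  \label{prop:light}
  Given $\theta^q$, a light computation can be carried out with
  $\softO(n^\mu)$ operations in $\Fq$, for any admissible $\mu$. If
  $\Fq$ is given as $\Fp[y]/(\Lambda)$, it can be carried out with
  $O_\epsilon((n^{3/2}\log q)^{1+\epsilon})$ bit operations.
\end{proposition}

\begin{proof}
  The bit bound follows by using Fact~\ref{fact:KU} at most $b$ times
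  per block composition, since an operation in $\Fq$ takes
  $\softO(\log q)$ bit operations.

  For the algebraic bound we proceed as in \cite{BreKun78,KalSho98,GieJam21}.
  Compute $1,\eta,\ldots,\eta^t$, and cut each $h_i$ into
  $\lceil n/t\rceil$ pieces of $t$ coefficients. There are $O(t)$ pieces
  in all, so $O(1)$ matrix products of the above shape evaluate them at
  $\eta$. Horner's rule in $\eta^t$ then recovers the $h_i(\eta)$. Apart
  from the matrix products, this takes $O(t)$ operations in $\E$, hence
  $\softO(n^{7/4})$ operations in $\Fq$.
\end{proof}

\section{Enlarging the support of a resolvent}
\label{sec:support}

In this section $n$ is a power of a prime $\ell\ne p$, and $\Omega$ is
the set of primitive $n$th roots of unity. We explain how to obtain an
element whose annihilator is the cyclotomic polynomial $\Phi_n$. Roots
of unity occur only in the proofs, and the algorithm does not need the
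irreducible factors of $\Phi_n$.

\subsection{Supports and certified pairs}

As $z^n-1$ is separable, an element of $\sfR$ is determined by its values
at the $n$th roots of unity. Define the \emph{support} of $\alpha\in\E$
by
\[
  S(\alpha)=\{\zeta:\ \zeta^n=1,\ \rho_\alpha(\zeta)\ne0\}.
\]

\begin{lemma}[Support criterion]
  \label{lem:criterion}
  If $S(\alpha)=\Omega$, then the annihilator of $\alpha$ is $\Phi_n$.
\end{lemma}

\begin{proof}
  By \eqref{eq:module}, $g(\sigma)\alpha=0$ exactly when
  $g(\zeta^{-1})=0$ for all $\zeta\in S(\alpha)$. The set $\Omega$ is
  closed under inversion and is the set of roots of $\Phi_n$.
\end{proof}

A \emph{certified pair} $(\alpha,e)$ consists of $\alpha\in\E$ with
$\emptyset\ne S(\alpha)\subseteq\Omega$, and of
$e\in\Fq[z]/(z^n-1)$ taking the value $1$ on $S(\alpha)$ and $0$ at the
other $n$th roots of unity. The size of the support is then
$n-\deg\gcd(e,z^n-1)$.

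\begin{lemma}[A first pair]
  \label{lem:first}
  Let $\delta=\theta_{n/\ell}-\theta$, and let $\gamma=\nu/\delta$, where
  $\Tr(\nu)=1$. Put $h=\gcd(C_{\gamma,\delta},z^n-1)$, and define $e$ by
  $e\equiv0\bmod h$ and $e\equiv1\bmod(z^n-1)/h$. Then
  $(e(\sigma^{-1})\delta,\,e)$ is a certified pair.
\end{lemma}

\begin{proof}
  We have $\delta\ne0$ because $\theta$ has degree $n$. From
  $\rho_\delta=(z^{-n/\ell}-1)\rho_\theta$ we get
  $S(\delta)\subseteq\Omega$. Let $S$ be the set of $n$th roots of unity
  at which $C_{\gamma,\delta}$ is nonzero, so that $e$ is the indicator
  of $S$. The polynomial $C_{\gamma,\delta}$ has degree less than $n$ and
  constant coefficient $1$, so $S$ is nonempty. By \eqref{eq:module},
  $S\subseteq S(\delta)$. The resolvent of $e(\sigma^{-1})\delta$ is
  $e\rho_\delta$, and hence its support is exactly $S$.
\end{proof}

For $k\ge1$, let $\alpha^{[k]}\in\E$ be the constant coefficient of
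$\rho_\alpha^k\in\sfR$. For $S\subseteq\Omega$, write
$S^k=\{\zeta^k:\zeta\in S\}$.

\begin{lemma}[Merging with a power]
  \label{lem:merge}
  Let $(\alpha,e)$ be a certified pair, and let $k,k'\ge1$ satisfy
  $kk'\equiv1\bmod n$. Put
  \[
    \alpha'=\alpha+\bigl(1-e(\sigma^{-1})\bigr)\alpha^{[k]},\qquad
    e'=e+(1-e)\,e(z^{k'}).
  \]
  Then $(\alpha',e')$ is a certified pair, and
  $S(\alpha')=S(\alpha)\cup S(\alpha)^k$.
\end{lemma}

\begin{proof}
  The element $\rho_\alpha^k$ has weight $k$, so \eqref{eq:unitweight}
  gives $\rho_\alpha(\zeta)^k=\rho_{\alpha^{[k]}}(\zeta^k)$ whenever
  $\zeta^n=1$. Hence $S(\alpha^{[k]})=S(\alpha)^k$. This set lies in
  $\Omega$ and has indicator $e(z^{k'})$. By \eqref{eq:module},
  $\rho_{\alpha'}=\rho_\alpha+(1-e)\rho_{\alpha^{[k]}}$. This agrees with
  $\rho_\alpha$ on $S(\alpha)$, and with $\rho_{\alpha^{[k]}}$ at the
  other $n$th roots of unity.
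\end{proof}

\subsection{A short list of exponents}

Our powering algorithm needs exponents of a special form. Let $r=2$ if
$\ell$ is odd, and $r=3$ if $\ell=2$. Let $T$ be the least power of $r$
with $T\ge16\sqrt n\ln n$, and define the set of integers
\begin{equation}
  \label{eq:K}
  \KK=\{rt+1:\ T\le t<2T,\ \ell\nmid rt+1\}.
\end{equation}
To see that this list is long enough, we use the
P\'olya--Vinogradov inequality~\cite[Chapter~23]{Dav00}.

\begin{fact}[Character sums]
  \label{fact:PV}
  The sum of a nonprincipal Dirichlet character modulo $n$ over any
  interval of integers has absolute value at most $2\sqrt n\ln n$.
\end{fact}

\begin{lemma}[Good exponents]
  \label{lem:expand}
  Let $S\subseteq\Omega$ have density $\lambda=|S|/|\Omega|$. For some
  $k\in\KK$, the density of $S\cup S^k$ is at least
  $\lambda+\lambda(1-\lambda)/2$.
\end{lemma}

\begin{proof}
  Since $\ell\nmid r$, the prime $\ell$ cannot divide $rt+1$ for two
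  consecutive values of $t$. Hence $|\KK|\ge\lfloor T/2\rfloor\ge T/4$.
  Let $rr'\equiv1\bmod n$. For a nonprincipal character $\chi$ modulo
  $n$, Fact~\ref{fact:PV} gives
  \[
    \Bigl|\sum_{k\in\KK}\chi(k)\Bigr|
    =\Bigl|\sum_{T\le t<2T}\chi(t+r')\Bigr|
    \le\frac T8\le\frac{|\KK|}2 .
  \]
  Choose a primitive root to identify $\Omega$ with
  $G=(\ZZ/n\ZZ)^\times$, so that $S^k$ becomes $kS$. With
  $\widehat S(\chi)=\sum_{s\in S}\chi(s)$, orthogonality of characters
  yields
  \[
    |S\cap kS|=\frac1{|G|}\sum_\chi\chi(k)\,|\widehat S(\chi)|^2 .
  \]
  The principal character contributes $\lambda|S|$. Taking $k=1$ shows
  that the numbers $|\widehat S(\chi)|^2/|G|$ for the other characters
  add up to $(1-\lambda)|S|$. The mean of $|S\cap kS|$ over $k\in\KK$ is
  therefore at most $\lambda|S|+(1-\lambda)|S|/2$. For some $k$ we thus
  have
  \[
    |S\cup kS|=2|S|-|S\cap kS|\ge|S|+(1-\lambda)|S|/2.\qedhere
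  \]
\end{proof}

\begin{corollary}[Number of rounds]
  \label{cor:rounds}
  Start from a certified pair and apply Lemma~\ref{lem:merge}
  repeatedly, each time with a $k\in\KK$ that maximizes the size of the
  new support. After $O(\log n)$ rounds the support is $\Omega$.
\end{corollary}

\begin{proof}
  The initial density is at least $1/n$. While $\lambda\le1/2$, a round
  multiplies $\lambda$ by at least $5/4$. After that, a round multiplies
  $1-\lambda$ by at most $3/4$. Finally, $1-\lambda<1/n$ forces
  $\lambda=1$.
\end{proof}

It remains to compute $C_{\gamma,\alpha}$, $g(\sigma)\alpha$ and
$\alpha^{[k]}$ efficiently. This occupies the next two sections.

\section{Computing sums of conjugates}
\label{sec:sums}

Here $n>1$ is arbitrary and may be divisible by $p$. Resolvents are
treated as polynomials in $\E[z]$, with no reduction modulo $z^n-1$.

\begin{problem}[Projection]
  \label{prob:proj}
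  Given $\alpha,\gamma\in\E$, compute $C_{\gamma,\alpha}$.
\end{problem}

\begin{problem}[Evaluation]
  \label{prob:eval}
  Given $1\le r\le3$, elements $\alpha_1,\ldots,\alpha_r\in\E$ and
  scalars $g_0,\ldots,g_{r(n-1)}\in\Fq$, compute $\sum_sg_sF_s$, where
  $\sum_sF_sz^s=\rho_{\alpha_1}\cdots\rho_{\alpha_r}$.
\end{problem}

Problem~\ref{prob:proj} is automorphism projection for the linear form
$a\mapsto\Tr(\gamma a)$. The case $r=1$ of Problem~\ref{prob:eval} is
automorphism evaluation.

\begin{theorem}[Projection and evaluation]
  \label{thm:sums}
  Problems~\ref{prob:proj} and~\ref{prob:eval} can be solved by light
  computations.
\end{theorem}

Subsection~\ref{ssec:products} evaluates a product of conjugate matrices
at $\theta$, and Subsection~\ref{ssec:proj} expresses
$C_{\gamma,\alpha}$ through such a product.
Subsection~\ref{ssec:eval} solves the evaluation problem by writing a
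linear form on polynomials as a weighted sum of values at the roots of
$\Gamma$. We put $\tau=\sigma^{-1}$, and repeatedly use the identity
\begin{equation}
  \label{eq:shift}
  F(\sigma^i(a))=\sigma^i\bigl((\tau^iF)(a)\bigr)
  \qquad(F\in\E[z],\ a\in\E).
\end{equation}

\subsection{Products of conjugate matrices}
\label{ssec:products}

For a square matrix $M$ over $\E[z]$, define
\[
  M^{(0)}=I,\qquad M^{(m)}=\tau^{m-1}(M)\cdots\tau(M)\,M .
\]

\begin{lemma}[Conjugate products]
  \label{lem:product}
  Let $M$ have size and degree $O(1)$. There is a light computation of
  all the matrices $M^{(bj)}(\theta)$ for $0\le j\le n/b$, and of
  $M^{(m)}(\theta)$ for one given $m$ with $0\le m\le n$.
\end{lemma}

\begin{proof}
  One batch gives $\tau^i(M)$ for $i<b$ and $\theta_{bj}$ for
  $j\le n/b$. The matrix $P=M^{(b)}$ has degree $O(b)$. Computing it by a
  product tree and evaluating it at all the $\theta_{bj}$ takes
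  $\softO(b)$ operations in $\E$. By \eqref{eq:shift},
  \[
    (\tau^{bj}P)(\theta)=\tau^{bj}\bigl(P(\theta_{bj})\bigr),
  \]
  so a second batch gives these matrices. Since
  $M^{(b(j+1))}=\tau^{bj}(P)M^{(bj)}$, their successive products are the
  required $M^{(bj)}(\theta)$. To reach $M^{(m)}(\theta)$, take
  $j=\lfloor m/b\rfloor$ and multiply by the fewer than $b$ matrices
  $(\tau^iM)(\theta)$ with $bj\le i<m$. These come from a third batch.
\end{proof}

Shifting the coefficients of a resolvent gives
$\tau(\rho_\alpha)=z\rho_\alpha+\tau(\alpha)(1-z^n)$. In matrix form,
\begin{equation}
  \label{eq:rec}
  \tau(V_\alpha)=M_\alpha V_\alpha,\qquad
  V_\alpha=\begin{pmatrix}\rho_\alpha\\1-z^n\end{pmatrix},\qquad
  M_\alpha=\begin{pmatrix}z&\tau(\alpha)\\0&1\end{pmatrix}.
\end{equation}
By induction, $\tau^m(V_\alpha)=M_\alpha^{(m)}V_\alpha$. The matrix
$M_\alpha^{(n)}$ is upper triangular with diagonal $(z^n,1)$, and it
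fixes $V_\alpha$. Its upper right entry must therefore be $\rho_\alpha$.
Thus Lemma~\ref{lem:product} gives a light computation of
$\rho_\alpha(\theta)$, and hence of $V_\alpha(\theta)$.

\subsection{Projection}
\label{ssec:proj}

We add one coordinate to \eqref{eq:rec} in order to accumulate the
traces.

\begin{proof}[Proof of Theorem~\ref{thm:sums} for Problem~\ref{prob:proj}]
  Put
  \[
    N=\begin{pmatrix}1&\gamma&0\\0&z&\tau(\alpha)\\0&0&1\end{pmatrix},
    \qquad
    W_m=\begin{pmatrix}\sum_{i<m}\tau^i(\gamma\rho_\alpha)\\
      \tau^m(\rho_\alpha)\\1-z^n\end{pmatrix}.
  \]
  By \eqref{eq:rec}, $W_{m+1}=\tau^m(N)W_m$, so
  $W_n(\theta)=N^{(n)}(\theta)W_0(\theta)$. Both factors are obtained by
  light computations. The first entry of $W_n$ is $C_{\gamma,\alpha}$.
  This polynomial lies in $\Fq[z]$ and has degree less than $n$, so its
  coefficients are the coordinates of $C_{\gamma,\alpha}(\theta)$ in the
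  power basis.
\end{proof}

\subsection{Evaluation}
\label{ssec:eval}

For $\nu\in\E$, define an $\E$-linear form on $\E[z]$ by
\[
  L_\nu(F)=\sum_{m=0}^{n-1}\sigma^m(\nu)F(\theta_m).
\]
It satisfies
\begin{equation}
  \label{eq:L}
  L_\nu(z^s)=\Tr(\nu\theta^s),\qquad
  L_\nu(fF)=L_{\nu f(\theta)}(F)\quad\text{for }f\in\Fq[z].
\end{equation}

\begin{lemma}[Summing over the roots of $\Gamma$]
  \label{lem:L}
  For $1\le r\le3$ and $\nu,\alpha_1,\ldots,\alpha_r\in\E$, there is a
  light computation of $L_\nu(\rho_{\alpha_1}\cdots\rho_{\alpha_r})$.
\end{lemma}

\begin{proof}
  Form the Kronecker products
  $V=V_{\alpha_1}\otimes\cdots\otimes V_{\alpha_r}$ and
  $M=M_{\alpha_1}\otimes\cdots\otimes M_{\alpha_r}$. The matrix $M$ has
  size $2^r$ and degree $r$, and $\tau^m(V)=M^{(m)}V$. The first entry of
  $V$ is $\rho_{\alpha_1}\cdots\rho_{\alpha_r}$, so it suffices to
  compute the vector $\sum_{m<n}\sigma^m(\nu)V(\theta_m)$.

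  Let $J=\lfloor n/b\rfloor$. For $0\le j\le J$, define
  $Y_j=\sigma^{bj}(\nu)V(\theta_{bj})$. By \eqref{eq:shift},
  \[
    Y_j=\sigma^{bj}\bigl(\nu\,M^{(bj)}(\theta)V(\theta)\bigr).
  \]
  Thus Subsection~\ref{ssec:products} and one more batch provide all the
  $Y_j$, as well as the $\theta_{bj}$ and the matrices $\tau^i(M)$ for
  $i<b$. Another use of \eqref{eq:shift} gives
  \[
    \sigma^{bj+i}(\nu)V(\theta_{bj+i})
    =\sigma^i\bigl(M^{(i)}(\theta_{bj})Y_j\bigr).
  \]
  The vector we want is therefore
  \begin{equation}
    \label{eq:split}
    \sum_{i<b}\sigma^i(Z_i)
    +\sum_{i<n-bJ}\sigma^i\bigl(M^{(i)}(\theta_{bJ})Y_J\bigr),
    \qquad\text{where }
    Z_i=\sum_{j<J}M^{(i)}(\theta_{bj})Y_j .
  \end{equation}
  The second sum has fewer than $b$ terms. Using
  $M^{(i+1)}=\tau^i(M)M^{(i)}$, it takes $O(b)$ operations in $\E$ and
  one batch. The first sum also takes one batch once the $Z_i$ are known.
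  We show that $\softO(b)$ operations in $\E$ give all of them.

  Consider the sequence of vectors $y_s=\sum_{j<J}\theta_{bj}^sY_j$, for
  $s\ge0$. Its generating series is $\sum_{j<J}Y_j/(1-\theta_{bj}z)$.
  Adding these fractions in a binary tree and expanding the result gives
  $y_0,\ldots,y_{rb}$ in $\softO(b)$ operations. Let a matrix polynomial
  $Q=\sum_tQ_tz^t$ act on sequences of vectors by
  \[
    (Q*y)_s=\sum_tQ_t\,y_{s+t}.
  \]
  Then $(Q'Q)*y=Q'*(Q*y)$ and $Z_i=(M^{(i)}*y)_0$.

  We solve the following task recursively: given the terms of index
  $0,\ldots,rN$ of $y'=M^{(i_0)}*y$, output $Z_i$ for $i_0\le i<i_0+N$.
  The initial call has $i_0=0$ and $N=b$. If $N=1$, output $y'_0$.
  Otherwise put $N_1=\lfloor N/2\rfloor$, and make a first recursive call
  with parameters $(i_0,N_1)$. Next compute
  \[
    Q=\tau^{i_0+N_1-1}(M)\cdots\tau^{i_0}(M),
  \]
  which has degree at most $rN_1$ and satisfies
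  $Q*y'=M^{(i_0+N_1)}*y$. For $0\le s\le r(N-N_1)$, the term $(Q*y')_s$
  is the coefficient of $z^s$ in $Q(z^{-1})\sum_{t\le rN}y'_tz^t$. These
  terms are the input of a second call, with parameters
  $(i_0+N_1,N-N_1)$. Outside the two calls we use $\softO(N)$ operations
  in $\E$, so the total is $\softO(b)$.
\end{proof}

We can prescribe $L_\nu$ on only $n$ consecutive monomials. For $r>1$ we
therefore cut the resolvents into shorter pieces.

\begin{proof}[Proof of Theorem~\ref{thm:sums} for Problem~\ref{prob:eval}]
  Partition $\{0,\ldots,n-1\}$ into at most $r$ intervals of length at
  most $\lceil n/r\rceil$. Each $\rho_{\alpha_j}$ becomes a sum of at
  most $r$ terms $z^hA$, where
  \[
    A=\sum_{i<m}\sigma^i(\alpha')z^i,\qquad
    \alpha'=\sigma^h(\alpha_j),\qquad m\le\lceil n/r\rceil .
  \]
  The series identity
  $\rho_{\alpha'}/(1-z^n)=\sum_{i\ge0}\sigma^i(\alpha')z^i$ shows that
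  \begin{equation}
    \label{eq:window}
    (1-z^n)A=\rho_{\alpha'}-z^m\rho_{\sigma^m(\alpha')}.
  \end{equation}

  By linearity it is enough to treat at most $r^r$ products $z^hB$, where
  $B=A_1\cdots A_r$ and each $A_j$ has the above form. We have
  $\deg B\le r(\lceil n/r\rceil-1)<n$. Extend the sequence $(g_s)$ by
  zeros, and use Lemma~\ref{lem:traces} to find $\nu$ with
  $\Tr(\nu\theta^s)=g_{h+s}$ for $s<n$. By \eqref{eq:L}, the contribution
  of $z^hB$ is $L_\nu(B)$.

  We have $\theta^n\ne1$, since otherwise $\Gamma$ would be the reducible
  polynomial $x^n-1$. Put $\nu'=\nu/(1-\theta^n)^r$, so that
  $L_\nu(B)=L_{\nu'}((1-z^n)^rB)$. By \eqref{eq:window}, $(1-z^n)^rB$ is
  a sum of $2^r$ terms, each equal to $\pm z^i$ times a product of $r$
  resolvents. Use \eqref{eq:L} to absorb $z^i$ into the subscript, and
  apply Lemma~\ref{lem:L} to each term.
\end{proof}

\begin{corollary}[Normality test and change of basis]
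  \label{cor:convert}
  There is a light computation that decides whether a given
  $\beta\in\E$ is normal. If it is, light computations convert a given
  element of $\E$ from the power basis to the basis
  $(\sigma^i(\beta))_{i<n}$, and back.
\end{corollary}

\begin{proof}
  The conjugates of $\beta$ form a basis exactly when their Gram matrix
  for the trace form is invertible~\cite[Theorem~2.37]{LidNie97}. This
  matrix is the circulant whose first row lists the coefficients of
  $C_{\beta,\beta}$. It is invertible exactly when
  $\gcd(C_{\beta,\beta},z^n-1)=1$.

  Let $a=g(\sigma)\beta$ with $\deg g<n$. Computing $a$ from $g$ is
  Problem~\ref{prob:eval} with $r=1$. In the other direction,
  \eqref{eq:module} gives
  $C_{\beta,a}\equiv g(z^{-1})C_{\beta,\beta}\bmod(z^n-1)$, so two
  projections and a modular division recover $g$.
\end{proof}

\section{Computing powers of resolvents}
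\label{sec:powers}

We return to the setting of Section~\ref{sec:support}. Thus $n$ is a
power of a prime $\ell\ne p$, and $r$, $T$ and $\KK$ are as in
\eqref{eq:K}.

\begin{problem}[Resolvent power]
  \label{prob:power}
  Given $\alpha\in\E$ and $k\in\KK$, compute the constant coefficient
  $\alpha^{[k]}$ of $\rho_\alpha^k\in\sfR$.
\end{problem}

\begin{theorem}[Resolvent power]
  \label{thm:power}
  Problem~\ref{prob:power} can be solved by a light computation.
\end{theorem}

If $u\in\sfR$ has weight $a\ge1$, its \emph{short form} consists of $a$
and the coefficients $u_s$ with $0\le s<\gcd(a,n)$. Since
$u_{s+am}=\sigma^m(u_s)$, every coefficient of $u$ is a conjugate of one
of these. Any $\softO(\sqrt n)$ prescribed coefficients can therefore be
recovered from the short form in one batch.

We multiply short forms in two situations. Subsection~\ref{ssec:equal}
takes $r$th powers, which bring the weight up to about $\sqrt n$.
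Subsection~\ref{ssec:coprime} multiplies elements of coprime weights once
one weight has reached that size. The form of the exponents in $\KK$
ensures that no other situation arises.

\subsection{Squares and cubes}
\label{ssec:equal}

\begin{lemma}[Equal weights]
  \label{lem:equal}
  Given the short form of $u\in\sfR$, of weight $a=\softO(\sqrt n)$
  coprime to $n$, there is a light computation of the short form of
  $u^r$.
\end{lemma}

\begin{proof}
  The weight $ra$ of $u^r$ is coprime to $n$, so only its constant
  coefficient is needed. The substitution $z\mapsto z^a$ is an
  automorphism of $\sfR$ that preserves constant coefficients. By
  \eqref{eq:unitweight}, the coefficient we want is thus the constant
  coefficient of $\rho_{u_0}^r\bmod(z^n-1)$. This is
  Problem~\ref{prob:eval} with $\alpha_1=\cdots=\alpha_r=u_0$, where
  $g_s=1$ if $n\mid s$ and $g_s=0$ otherwise.
\end{proof}

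\subsection{Products with coprime weights}
\label{ssec:coprime}

We need polynomial products restricted to a region of the plane of
exponents. The following is a version of the divide-and-conquer method
of \cite{FunPap20}.

\begin{lemma}[Staircase convolution]
  \label{lem:stair}
  Let $h:\{0,\ldots,N-1\}\to\{0,\ldots,N'\}$ be nondecreasing. Given
  $u_0,\ldots,u_{N-1}$ and $v_0,\ldots,v_{N'-1}$ in $\E$, the polynomial
  \[
    \sum_{0\le i<N}\ \sum_{0\le j<h(i)}u_iv_jz^{i+j}
  \]
  can be computed with $\softO(N+N')$ operations in $\E$.
\end{lemma}

\begin{proof}
  For $N=0$ the sum is zero. Otherwise let $i_0=\lfloor N/2\rfloor$ and
  $j_0=h(i_0)$. The terms with $i\ge i_0$ and $j<j_0$ form an ordinary
  polynomial product. The other terms have either $i<i_0$, or $i>i_0$ and
  $j\ge j_0$. After a shift of indices they form two instances of the
  same problem, of sizes $(i_0,j_0)$ and $(N-i_0-1,N'-j_0)$. The
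  recursion has depth $O(\log(2N))$, and the sizes on each level add up
  to at most $N+N'$.
\end{proof}

\begin{proposition}[Coprime weights]
  \label{prop:coprime}
  Let $a$ and $a'$ be coprime positive integers with $a\ge\sqrt n$ and
  $a+a'=\softO(\sqrt n)$. Given the short forms of $u,v\in\sfR$, of
  weights $a$ and $a'$, there is a light computation of the short form
  of $uv$. None of $a$, $a'$ and $a+a'$ needs to be coprime to $n$.
\end{proposition}

\begin{proof}
  Put $c=a+a'$ and
  \[
    D=\{(i,j)\in\ZZ^2:\ 0\le i<a,\ \ 0\le aj-a'i<n\}.
  \]
  As $\gcd(a,a')=1$, each integer equals $aj-a'i$ for exactly one pair
  $(i,j)$ with $0\le i<a$. Hence $|D|=n$. We claim that
  \[
    D\times\ZZ/n\ZZ\longrightarrow(\ZZ/n\ZZ)^2,\qquad
    ((i,j),m)\longmapsto(i+am,\ j+a'm)
  \]
  is a bijection. The image determines $aj-a'i$ modulo $n$, and hence the
  point $(i,j)\in D$. It then determines $am$ and $a'm$ modulo $n$, and
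  hence $m$. The map is thus injective, and both sets have $n^2$
  elements.

  Since $u_{i+am}v_{j+a'm}=\sigma^m(u_iv_j)$, the bijection gives
  \begin{equation}
    \label{eq:orbit}
    uv=\sum_{m=0}^{n-1}z^{cm}\sigma^m(w)\quad\text{in }\sfR,
    \qquad\text{where }
    w=\sum_{(i,j)\in D}u_iv_jz^{i+j}\in\E[z].
  \end{equation}
  The points of $D$ satisfy $0\le i<a$ and $0\le j<a'+n/a$. Both bounds
  are $\softO(\sqrt n)$, so one batch gives all the $u_i$ and $v_j$ that
  occur. For each $i$, the condition on $j$ is
  \[
    \lceil a'i/a\rceil\le j<\lceil(a'i+n)/a\rceil .
  \]
  Thus $w$ is the difference of two sums covered by
  Lemma~\ref{lem:stair}. It has degree $\softO(\sqrt n)$ and is computed
  with $\softO(\sqrt n)$ operations in $\E$.

  It remains to extract the first $d=\gcd(c,n)$ coefficients of $uv$ from
  \eqref{eq:orbit}. Write $w=\sum_tw_tz^t$. For each $t$, let
  $s_t\in\{0,\ldots,d-1\}$ be its remainder modulo $d$, and compute $m_t$
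  with $t+cm_t\equiv s_t\bmod n$. For $0\le s<d$, the congruence
  $t+cm\equiv s\bmod n$ holds exactly when $s=s_t$ and
  $m\equiv m_t\bmod n/d$. Therefore
  \[
    \sum_{s<d}(uv)_sz^s=\sum_{i<d}\sigma^{in/d}(f),
    \qquad\text{where }f=\sum_t\sigma^{m_t}(w_t)z^{s_t}.
  \]
  One batch gives $f$. As $\deg f<d\le c$, Lemma~\ref{lem:batch}(b) gives
  the last sum.
\end{proof}

\subsection{Powering algorithm and complexity}

Let $k=rt+1\in\KK$ and $u=\rho_\alpha$. The element $u$ has weight $1$
and constant coefficient $\alpha$. All powers below are kept in short
form, with their exponent as weight.

\begin{enumerate}[leftmargin=2em]
\item Compute $u^r,u^{r^2},\ldots,u^{rT}$ by Lemma~\ref{lem:equal}. This
  is possible because $T$ is a power of $r$ and $\gcd(r,n)=1$.
\item Compute $u^{rT+1}=u^{rT}u$ by Proposition~\ref{prop:coprime}.
\item Use the base-$r$ expansion of $t-T$ to write
  $k-(rT+1)=r(t-T)$ as a sum of $O(\log n)$ powers $r^i$ with
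  $r\le r^i\le T$, repetitions being allowed. Multiply the running
  product by the corresponding $u^{r^i}$, one at a time, using
  Proposition~\ref{prop:coprime}.
\item Return the constant coefficient of the result $u^k$.
\end{enumerate}

Throughout step~3, the weight of the running product is congruent to $1$
modulo $r$, so it is coprime to $r^i$. It also lies between $rT$ and
$2rT$, and $\sqrt n\le T=O(\sqrt n\log n)$. The hypotheses of
Proposition~\ref{prop:coprime} therefore hold at every use. The
algorithm consists of $O(\log n)$ light computations, which proves
Theorem~\ref{thm:power}.

\section{Main algorithm: normal elements in every degree}
\label{sec:main}

The three preceding sections combine as follows.

\begin{proposition}[Prime power degree]
  \label{prop:primepower}
  If $n$ is a power of a prime $\ell\ne p$, there is a light computation
  of an element of $\E$ with annihilator $\Phi_n$.
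\end{proposition}

\begin{proof}
  Lemma~\ref{lem:traces} gives an element of trace $1$. The pair in
  Lemma~\ref{lem:first} then requires one conjugate, one projection, one
  evaluation and $\softO(n)$ further operations in $\Fq$.

  Now perform the rounds of Corollary~\ref{cor:rounds}. To select the
  exponent in a round, form the idempotent $e'$ of Lemma~\ref{lem:merge}
  for every $k\in\KK$, and minimize $\deg\gcd(e',z^n-1)$. This involves
  only $e$, and takes $|\KK|\cdot\softO(n)=\softO(n^{3/2})$ operations in
  $\Fq$. For the selected $k$ alone, compute $\alpha^{[k]}$ by
  Theorem~\ref{thm:power} and then $\alpha'$ by Theorem~\ref{thm:sums}.
  After $O(\log n)$ rounds the support is $\Omega$, and
  Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{A reduction to prime power degrees}

Let $n>1$ be arbitrary. We factor it by trial division, and write
$n_\ell$ for the largest power of the prime $\ell$ that divides $n$. To
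use Proposition~\ref{prop:primepower} we need explicit subfields of
$\E$. A large prime factor of $n$ requires some care, because the
corresponding relative minimal polynomial is too long to write down.

\begin{lemma}[Subfields]
  \label{lem:subfield}
  Let $d>1$ divide $n$ and be a power of a prime $\ell\ne p$. There is a
  light computation of an element $\eta\in\E$ of degree $d$ over $\Fq$,
  together with its minimal polynomial.
\end{lemma}

\begin{proof}
  If $d=n$, return $\theta$ and $\Gamma$. Assume that $d<n$.

  The divisors of $n$ that are not multiples of $d$ are exactly the
  divisors of $n_0=(n/n_\ell)(d/\ell)$. Hence $d$ divides the degree of
  $a\in\E$ if and only if $\sigma^{n_0}(a)\ne a$. One batch performs this
  test on $\softO(\sqrt n)$ elements. Applying the analogous test for
  every prime power dividing $n$ determines the exact degree of an
  element.

  We maintain an element $\eta$ whose degree $m$ is a multiple of $d$,
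  starting with $\eta=\theta$. Suppose that $m/d$ has a prime factor
  $s\le\sqrt n$. One batch and a product tree give
  \[
    \prod_{i<s}\bigl(z-\sigma^{im/s}(\eta)\bigr)\in\E_{m/s}[z].
  \]
  Its coefficients generate $\E_{m/s}$, since $\eta$ has degree at most
  $s$ over the field they generate. The least common multiple of their
  degrees is thus $m/s$, a multiple of the prime power $d$. So some
  coefficient has degree divisible by $d$. Find one by the test above and
  let it replace $\eta$. The degree at least halves, so this step is
  repeated at most $\log_2n$ times.

  When no such step is possible, either $m=d$, or $m=ds$ for a prime
  $s>\sqrt n$. In the second case $d<\sqrt n<s$, and we use a product of
  conjugate resolvents as in \cite[Section~5]{GieJam26}. Put
  $\psi=\sigma^s$ and compute, by Lemma~\ref{lem:batch},
  \[
    u=\sum_{i<d}\psi^i(\eta)z^i,\qquad
    U=\prod_{i<s}\sigma^{di}(u)\qquad\text{in }\E_{ds}[z]/(z^d-1).
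  \]
  The map $\sigma^d$ permutes the factors of $U$, so the coefficients of
  $U$ lie in $\E_d$. We claim that one of them has degree $d$.

  We have $\psi(u)=z^{-1}u$ and hence $\psi(U)=z^{-s}U$. As $\eta$ has
  degree $ds$, it is moved by $\psi^{d/\ell}$, so
  $(z^{-d/\ell}-1)u\ne0$. Since $z^d-1$ is separable, it follows that
  $u(\zeta)\ne0$ for some primitive $d$th root of unity $\zeta$. Let
  $\kappa$ be the degree of $\zeta$ over $\Fq$. Then $\kappa<d<s$, so
  $\sigma^{d\kappa}$ and $\sigma^d$ generate the same group of order $s$
  on $\E_{ds}$. Moreover, $\sigma^{d\kappa}$ fixes $\zeta$. Therefore
  \[
    U(\zeta)=\prod_{i<s}\sigma^{d\kappa i}\bigl(u(\zeta)\bigr)\ne0 .
  \]
  As $\ell\nmid s$, the polynomial
  $\psi^{d/\ell}(U)-U=(z^{-sd/\ell}-1)U$ does not vanish at $\zeta$. Some
  coefficient of $U$ thus lies outside $\E_{d/\ell}$, which proves the
  claim. One batch finds it, and we take it as $\eta$.

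  Finally, the minimal polynomial of $\eta$ is $f=M^{(d)}$ for the
  $1\times1$ matrix $M=(z-\eta)$. Lemma~\ref{lem:product} computes
  $f(\theta)$. Since $f\in\Fq[z]$ has degree $d<n$, the coordinates of
  $f(\theta)$ are the coefficients of $f$.
\end{proof}

\subsection{The complete algorithm}

On input $\Gamma$, the algorithm runs as follows.

\begin{enumerate}[leftmargin=2em]
\item Compute $\theta^q$ by repeated squaring, and factor $n$.
\item For each prime power $d>1$ with $d\mid n$ and $p\nmid d$, use
  Lemma~\ref{lem:subfield} to find $\eta$ of degree $d$ and its minimal
  polynomial $f$. Compute $x^q\bmod f$, and apply
  Proposition~\ref{prop:primepower} to the field $\Fq[x]/(f)$. If the
  result is the class of $h\in\Fq[x]$, put $\alpha_d=h(\eta)\in\E_d$.
\item For each prime $\ell\ne p$ dividing $n$, put
  $\beta_\ell=1+\alpha_\ell+\alpha_{\ell^2}+\cdots+\alpha_{n_\ell}$.
\item If $p\mid n$, find $\nu$ with $\Tr(\nu)=1$ by
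  Lemma~\ref{lem:traces}, and compute
  $\beta_p=\sum_{i<n/n_p}\sigma^{in_p}(\nu)$ by
  Lemma~\ref{lem:batch}(b).
\item Return $\beta=\prod_\ell\beta_\ell$, the product over all primes
  dividing $n$.
\end{enumerate}

\begin{theorem}
  \label{thm:main}
  Let $\Fq$ be given as $\Fp[y]/(\Lambda)$, let $\Gamma\in\Fq[x]$ be any
  monic irreducible polynomial of degree $n$, and let
  $\E=\Fq[x]/(\Gamma)$. For every fixed $\epsilon>0$, a normal element of
  $\E/\Fq$ can be computed deterministically with
  \[
    O_\epsilon((n^{3/2}\log q)^{1+\epsilon})+\softO(n\log^2q)
  \]
  bit operations. It can also be computed deterministically with
  $\softO(n^\mu+n\log q)$ operations in $\Fq$ for any admissible $\mu$;
  one may take $\mu=1.891$, with a constant that may depend on $p$.

  The same bounds hold for deciding whether a given element is normal,
  and for converting one element in either direction between the power
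  basis and the basis generated by a given normal element.
\end{theorem}

\begin{proof}
  The case $n=1$ is trivial, so assume that $n>1$. We first check that
  each $\beta_\ell$ is normal in $\E_{n_\ell}/\Fq$.

  Let $\ell\ne p$. The embedding $x\mapsto\eta$ in step~2 commutes with
  the $q$th power map, so $\alpha_d$ has annihilator $\Phi_d$. The
  summands of $\beta_\ell$ thus have the pairwise coprime annihilators
  $z-1,\Phi_\ell,\ldots,\Phi_{n_\ell}$. The annihilator of their sum is
  the product $z^{n_\ell}-1$, as required.

  The element $\beta_p$ lies in $\E_{n_p}$, so its annihilator divides
  $z^{n_p}-1=(z-1)^{n_p}$. It is not a proper divisor, because
  \[
    (\sigma-1)^{n_p-1}\beta_p=\sum_{i<n_p}\sigma^i(\beta_p)=\Tr(\nu)=1.
  \]

  The degrees $n_\ell$ are pairwise coprime, so $\E$ is the tensor
  product of the fields $\E_{n_\ell}$ over $\Fq$. Hence the products
  $\prod_\ell\sigma^{i_\ell}(\beta_\ell)$ with $0\le i_\ell<n_\ell$ form
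  a basis of $\E$. By the Chinese remainder theorem they are exactly the
  conjugates of $\beta$. Thus $\beta$ is normal.

  At most $\log_2n$ prime powers greater than $1$ divide $n$. The
  computations of $q$th powers in steps~1 and~2 therefore take
  $\softO(n\log q)$ operations in $\Fq$, or $\softO(n\log^2q)$ bit
  operations. The rest consists of $O(\log n)$ light computations in
  fields of degree at most $n$, so Proposition~\ref{prop:light} gives
  both bounds. The last assertion follows in the same way from
  Corollary~\ref{cor:convert}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AmaBer26}
A.~Amanov, M.~van den Berg, and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers.
Preprint, arXiv:2610.30054, 2026.

\bibitem{AugCam94}
D.~Augot and P.~Camion.
A deterministic algorithm for computing a normal basis in a finite field.
In \emph{Proceedings of Eurocode '94}, 1994.

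\bibitem{BacDri93}
E.~Bach, J.~Driscoll, and J.~Shallit.
Factor refinement.
\emph{J. Algorithms}, 15:199--222, 1993.

\bibitem{BreKun78}
R.~P. Brent and H.~T. Kung.
Fast algorithms for manipulating formal power series.
\emph{J. ACM}, 25:581--595, 1978.

\bibitem{ChuChu88}
D.~V. Chudnovsky and G.~V. Chudnovsky.
Approximations and complex multiplication according to Ramanujan.
In \emph{Ramanujan Revisited}, pages 375--472. Academic Press, 1988.

\bibitem{Dav00}
H.~Davenport.
\emph{Multiplicative Number Theory}.
Springer, third edition, 2000.

\bibitem{DolNar21}
J.~Doliskani, A.~K. Narayanan, and \'E.~Schost.
Drinfeld modules with complex multiplication, Hasse invariants and
factoring polynomials over finite fields.
\emph{J. Symbolic Comput.}, 105:199--213, 2021.

\bibitem{FunPap20}
M.~Funakoshi and J.~Pape-Lange.
Non-rectangular convolutions and (sub-)cadences with three elements.
In \emph{Proceedings of STACS}, 2020. arXiv:1910.11564.

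\bibitem{Gao93}
S.~Gao.
\emph{Normal Bases over Finite Fields}.
PhD thesis, University of Waterloo, 1993.

\bibitem{GatGer13}
J.~von zur Gathen and J.~Gerhard.
\emph{Modern Computer Algebra}.
Cambridge University Press, third edition, 2013.

\bibitem{GatGie90}
J.~von zur Gathen and M.~Giesbrecht.
Constructing normal bases in finite fields.
\emph{J. Symbolic Comput.}, 10:547--570, 1990.

\bibitem{GieJam21}
M.~Giesbrecht, A.~Jamshidpey, and \'E.~Schost.
Subquadratic-time algorithms for normal bases.
\emph{Comput. Complexity}, 30, 2021. arXiv:2005.03497.

\bibitem{GieJam26}
M.~Giesbrecht, A.~Jamshidpey, and \'E.~Schost.
Fast deterministic normal bases and circulant polynomial determinants.
In \emph{Proceedings of ISAAC}, 2026. arXiv:2607.00313.

\bibitem{KalSho98}
E.~Kaltofen and V.~Shoup.
Subquadratic-time factoring of polynomials over finite fields.
\emph{Math. Comp.}, 67:1179--1197, 1998.

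\bibitem{KedUma11}
K.~S. Kedlaya and C.~Umans.
Fast polynomial factorization and modular composition.
\emph{SIAM J. Comput.}, 40:1767--1802, 2011.

\bibitem{LeGUrr18}
F.~Le~Gall and F.~Urrutia.
Improved rectangular matrix multiplication using powers of the
Coppersmith--Winograd tensor.
In \emph{Proceedings of SODA}, pages 1029--1046, 2018.

\bibitem{Len91}
H.~W. Lenstra, Jr.
Finding isomorphisms between finite fields.
\emph{Math. Comp.}, 56:329--347, 1991.

\bibitem{LidNie97}
R.~Lidl and H.~Niederreiter.
\emph{Finite Fields}.
Cambridge University Press, second edition, 1997.

\bibitem{Lun86}
H.~L\"uneburg.
On a little but useful algorithm.
In \emph{Proceedings of AAECC-3}, LNCS 229. Springer, 1986.

\bibitem{MusSch23}
Y.~Musleh and \'E.~Schost.
Computing the characteristic polynomial of endomorphisms of a finite
Drinfeld module using crystalline cohomology.
In \emph{Proceedings of ISSAC}, 2023.

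\bibitem{Str76}
V.~Strassen.
Einige Resultate \"uber Berechnungskomplexit\"at.
\emph{Jahresber. Deutsch. Math.-Verein.}, 78:1--8, 1976.

\bibitem{Uzn26}
P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
Preprint, arXiv:2610.10494, 2026.

\bibitem{WuZhu26}
H.~Wu and L.~Zhu.
Deterministic quasi-linear factorization of $X^n-1$ over fixed finite
fields.
Preprint, arXiv:2612.46863, 2026.

\end{thebibliography}

\end{document}
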